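\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Geom}{\mathrm{Geom}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}

\begin{document}

\title{Frequency Estimation Under Multiparty Differential Privacy:\\ One Integer per Party}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the one-shot theorem of Huang, Qiu, Yi, and Cormode, which bounds the error of frequency estimation among $k$ parties in terms of a privacy budget and a communication budget. Each party sends one integer, the position of an entry in a public list of noise vectors. That entry is distributed exactly as the party's histogram plus geometric noise, so the whole estimation error is a sum of $k$ independent geometric variables. The proof needs no sketches or medians, and Hoeffding's inequality is its only concentration bound. It gives the original error bound for every $\varepsilon>0$, with $O(ks\log\frac{k}{\beta})$ bits of communication in place of that many words. Here $s$ is the trade-off parameter and $\beta$ is the failure probability.
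\end{abstract}

\section{Introduction}

Suppose that $k$ parties each hold a collection of items, and that an aggregator wants to know how often any given item occurs overall. The messages must be short, and they must reveal little about any single record. Huang et al.~\cite{huang} showed that, for $\varepsilon=O(1)$ and up to logarithmic factors, meeting both demands costs no more error than meeting the harder one. They use one device for each demand: a sketch shortens the message, and noise hides the record. Our proof rests on the fact that noise alone can do both, since a noisier histogram takes fewer bits to transmit. Each budget then sets a minimum noise level, and we use the larger of the two.

\subsection{Problem Formulation}

\subsubsection{Multiparty Differential Privacy}
Party $i\in[k]$ holds a multiset of $n_i\ge1$ items from $[u]=\{1,\dots,u\}$. The sizes $n_i$ and their sum $N$ are public. Two inputs are \emph{neighbors at $i$} if one is obtained from the other by replacing a single item of party $i$.

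\begin{definition}[Multiparty Differential Privacy \cite{vadhan}]
A protocol is $\varepsilon$-MDP if the following holds for each $i\in[k]$ and each adversary that controls the aggregator and all parties other than $i$. On any two inputs that are neighbors at $i$, the probabilities of any event in the adversary's view are within a factor $e^\varepsilon$ of each other.
\end{definition}

The case $n_1=\dots=n_k=1$ is \emph{local differential privacy} (LDP). We allow a public truly random function, as does the analysis in \cite{huang}, whose sign hash functions are truly random. The adversary sees all public randomness.

\subsubsection{Frequency Estimation}
Let $\bx_i=(x_{i,1},\dots,x_{i,u})$ be the histogram of party $i$, so that $\|\bx_i\|_1=n_i$. Given a query $j\in[u]$, the aggregator outputs an estimate $\tilde y_j$ of $y_j=\sum_i x_{i,j}$. An error bound must hold for each fixed $j$ with probability at least $1-\beta$, where as usual $0<\beta\le1/2$. Logarithms are natural unless a base is shown, and we write
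\[ L:=\log\frac{3k}{\beta}. \]

\subsection{Our Results and Prior Work}

The main theorem of Huang et al.\ \cite[Theorem 3.1]{huang} provides, for all $s\ge1$ and $\varepsilon>0$, an $\varepsilon$-MDP protocol with an expected communication of $O(ksL)$ words, whose estimator is unbiased and has error
\begin{equation}\label{eq:goal}
O\left(\left(\frac{N}{\sqrt k\,s}+\frac{\sqrt k}{e^{\varepsilon/(4L)}-1}\right)\sqrt{\log\frac1\beta}\right).
\end{equation}
To our knowledge, theirs is the only earlier proof. It divides the privacy budget among about $L$ rows of a count sketch \cite{charikar}. In each row, it bounds the collision error by the $\ell_1$ guarantee of the sketch and the noise by Chebyshev's inequality. It then takes the median of the rows, which calls for a Chernoff bound and for a lemma on medians of symmetric variables. Finally, it sums over the parties with a union bound and Hoeffding's inequality.

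Section~\ref{sec:basic} keeps only this last step. Privacy follows from one change of variables in an integral. Unbiasedness, the message length and the exact law of the error all follow from the basic identity of rejection sampling. The resulting Theorem~\ref{thm:main} gives \eqref{eq:goal} with $O(ksL)$ \emph{bits}. A different noise level gives a trade-off with no logarithmic factors (Corollary~\ref{cor:var}).

The price is local computation: a party's expected running time is exponential in its communication budget. The theorem in \cite{huang} makes no claim about time, but their protocol is fast and ours is not.

Two short supplements follow, and the main proof uses neither. Section~\ref{sec:ldp} recovers the sharper LDP bounds of \cite[Theorem 3.2]{huang}. Section~\ref{sec:sketch} derives \eqref{eq:goal} for their fast protocol itself. We do not treat their streaming protocols or their lower bound.

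\subsection{Other Related Work}

Sending an index into a shared list of samples is a standard method in communication complexity \cite{harsha}, and it has been used to compress private mechanisms approximately \cite{bun,feldman,shah}. Liu et al.~\cite{liu} made such compression exact by means of Poisson processes. Their construction could replace our sampler, but its analysis is longer. The closest work in spirit is that of Hillebrand et al.~\cite{hillebrand}, who apply that construction to randomized response on sparse vectors and observe that stronger privacy lowers the communication.

Plain rejection sampling does not serve our purpose, because the number of trials can violate pure differential privacy \cite{awan}. We repair it by scaling all acceptance probabilities with one secret random factor. This device, and the rescaling argument for its privacy, come from the private testing algorithm of Cohen et al.~\cite{cohen}, which generalizes the sparse vector technique. What we add is the observation that this device makes rejection sampling an exact private compressor, and that applying it to geometric noise proves \eqref{eq:goal}. No result from these papers is assumed below.

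\section{Preliminaries}

\subsection{Geometric Noise}

\begin{definition}[Symmetric Geometric Distribution \cite{ghosh}]
For $\alpha>1$, we write $\eta\sim\Geom(\alpha)$ if $\Pr[\eta=l]=\frac{\alpha-1}{\alpha+1}\,\alpha^{-|l|}$ for all $l\in\mathbb Z$.
\end{definition}

Such a variable has mean zero. Summing geometric series gives, for integers $m\ge1$,
\[
\Pr[|\eta|\ge m]\le2\alpha^{-m},\qquad
\E|\eta|\le\frac{2}{\alpha-1},\qquad
\Var[\eta]=\frac{2\alpha}{(\alpha-1)^2}.
\]

\subsection{A Concentration Bound}

\begin{lemma}[Hoeffding's Inequality \cite{hoeffding}]
If $Y_1,\dots,Y_k$ are independent, have mean zero and lie in $[-K,K]$, then $|\sum_iY_i|\le K\sqrt{2k\log(2/\delta)}$ with probability at least $1-\delta$.
\end{lemma}

\section{One-shot Frequency Estimation}

\subsection{The Basic Protocol}\label{sec:basic}

The protocol has one parameter $\lambda\in(0,\varepsilon/8]$. Let $q(\bz)\propto e^{-\lambda\|\bz\|_1}$ be the law of a vector in $\mathbb Z^u$ with independent $\Geom(e^\lambda)$ coordinates. Each party has its own public list $\bZ_1,\bZ_2,\dots$ of samples from $q$, and all samples are independent.

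\paragraph{Algorithm on Each Party.}
A party with $n$ items and histogram $\bx$ sets
\[
a(\bz):=e^{-\lambda n}\,\frac{q(\bz-\bx)}{q(\bz)},
\]
which lies in $[e^{-2\lambda n},1]$ by the triangle inequality. It privately draws one number $\theta\in(0,1]$ with density $2\theta$. It then scans its list, accepting $\bZ_t$ with probability $\theta\,a(\bZ_t)$ using fresh private coins, and sends the first accepted index $T$.

\paragraph{Algorithm on Aggregator.}
The aggregator looks up the vector $\bZ_T$ of each party and adds these $k$ vectors. The estimate $\tilde y_j$ is the $j$-th coordinate of the sum.

\paragraph{Privacy Guarantee.}
Fix the list. Let $a_r$ and $a_r'$ be the values of $a(\bZ_r)$ for two neighboring histograms $\bx$ and $\bx'$, and let $c=e^{-2\lambda}$. As $\|\bx-\bx'\|_1\le2$, we have $a_r'\ge ca_r$ and $ca_r'\le a_r$. Restricting $\theta$ to $(0,c]$ and rescaling gives, for every $t$,
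\begin{align*}
\Pr_{\bx'}[T=t]
&\ge\int_0^c2\theta^2a_t'\prod_{r<t}(1-\theta a_r')\,d\theta
=c^3\int_0^12\theta^2a_t'\prod_{r<t}(1-c\theta a_r')\,d\theta\\
&\ge c^4\int_0^12\theta^2a_t\prod_{r<t}(1-\theta a_r)\,d\theta
=c^4\Pr_{\bx}[T=t].
\end{align*}
Here $c^4=e^{-8\lambda}\ge e^{-\varepsilon}$. Since this holds for every list, and a party receives nothing and sends only $T$, the protocol is $\varepsilon$-MDP, even against an active adversary.

\paragraph{Communication.}
Now fix $\theta$ and let the list be random. The trials are independent. Each one draws and accepts a given $\bz$ with probability $q(\bz)\,\theta a(\bz)=\pi\,q(\bz-\bx)$, where $\pi:=\theta e^{-\lambda n}$. Summing over $\bz$ shows that a trial succeeds with probability $\pi$, so
\begin{equation}\label{eq:law}
\Pr[T=t,\ \bZ_T=\bz\mid\theta]=(1-\pi)^{t-1}\pi\cdot q(\bz-\bx).
\end{equation}
In particular, $\E[T]=e^{\lambda n}\,\E[1/\theta]=2e^{\lambda n}$. The party writes $T$ in binary, preceded by $\lfloor\log_2T\rfloor$ zeros to make the code prefix-free. By Jensen's inequality, the expected length is at most $1+2\log_2\E[T]\le3+3\lambda n$. The expected total is therefore at most $3(k+\lambda N)$ bits.

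\paragraph{Accuracy.}
By \eqref{eq:law}, the vector $\bZ_T-\bx$ has law $q$. Hence
\begin{equation}\label{eq:err}
\tilde y_j-y_j=\eta_1+\dots+\eta_k,\qquad\eta_i\sim\Geom(e^\lambda)\text{ independent},
\end{equation}
and $\tilde y_j$ is unbiased. Let $K=\lfloor L/\lambda\rfloor$. The probability that some $|\eta_i|$ exceeds $K$ is at most $2ke^{-\lambda(K+1)}\le2ke^{-L}=2\beta/3$. Apply Hoeffding's inequality with $\delta=\beta/3$ to the symmetric variables $\eta_i\mathbf 1[|\eta_i|\le K]$. This gives
\[
|\tilde y_j-y_j|\le K\sqrt{2k\log(6/\beta)}\qquad\text{with probability at least }1-\beta.
\]

Finally, choose $\lambda=\min\{\varepsilon/8,\ ksL/N\}$. The expected communication is then at most $6ksL$ bits. With $v=\varepsilon/(4L)$ we have
\[
K\le\frac N{ks}+\left\lfloor\frac2v\right\rfloor\le\frac N{ks}+\frac8{e^v-1},
\]
because the floor vanishes for $v>2$, and $e^v-1\le4v$ for $0<v\le2$. We have proved the following.

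\begin{theorem}\label{thm:main}
Let $s\ge1$ and $\varepsilon>0$. There is a one-way $\varepsilon$-MDP protocol that sends at most $6ks\log\frac{3k}\beta$ bits in expectation and has the following property. For every item $j$, the estimate $\tilde y_j$ is unbiased, and with probability at least $1-\beta$,
\[
|\tilde y_j-y_j|\le\left(\frac N{\sqrt k\,s}+\frac{8\sqrt k}{e^{\varepsilon/(4\log\frac{3k}\beta)}-1}\right)\sqrt{2\log\frac6\beta}.
\]
\end{theorem}

By \eqref{eq:err}, the standard deviation of $\tilde y_j$ is exactly $\sqrt{2k}/(e^{\lambda/2}-e^{-\lambda/2})$. The denominator is at least $\max\{\lambda,\,e^{\lambda/2}-1\}$, so the choice $\lambda=\min\{\varepsilon/8,\ ks/N\}$ removes the logarithms.

\begin{corollary}\label{cor:var}
For $s\ge1$ and $\varepsilon>0$, there is an $\varepsilon$-MDP protocol that sends at most $6ks$ bits in expectation and gives unbiased estimates with standard deviation
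$O\big(N/(\sqrt k\,s)+\sqrt k/(e^{\varepsilon/16}-1)\big)$.
\end{corollary}

\paragraph{Time and Public Randomness.}
The lists are infinite, but their entries can be read from the public random function on demand. Party $i$ examines $2e^{\lambda n_i}$ vectors in expectation, and reads each only on the support of $\bx_i$. The aggregator reads $k$ numbers per query.

\subsection{Sharper Bounds for LDP}\label{sec:ldp}

When every party has one item, Huang et al.\ obtain a better constant in the exponent and use few public bits. Their bounds also follow from the local hashing protocol of Wang et al.~\cite{wang}, with a hash range of about $e^{\varepsilon/2}$ as in Pan~\cite{pan}. We include the calculation for completeness.

\begin{theorem}
For every $\varepsilon>0$, there is an $\varepsilon$-LDP protocol with $O(k\max\{\varepsilon,1\})$ bits of communication and $O(k\log u)$ public random bits whose estimates are unbiased and have variance $O(ke^{\varepsilon/2}/(e^{\varepsilon/2}-1)^2)$. With probability at least $1-\beta$, the error is
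$O\big(\sqrt{k\log(1/\beta)}/(e^{\varepsilon/4}-1)+\log(1/\beta)\big)$.
\end{theorem}

\begin{proof}
Choose $m=2^b$ with $e^{\varepsilon/2}<m\le2e^{\varepsilon/2}$, and embed $[u]$ in $\mathbb F_{2^d}$, where $d=\max\{b,\lceil\log_2u\rceil\}$. Let $h_i(j)$ be the first $b$ bits of $\gamma_i\cdot j$, for independent uniform $\gamma_i\in\mathbb F_{2^d}$. If $d>b$ then $\gamma_i$ is public; otherwise party $i$ draws it and sends it. Holding the item $v_i$, the party sends $w_i=h_i(v_i)\oplus\xi_i$. The private mask $\xi_i\in\{0,1\}^b$ is drawn with weight $e^\varepsilon$ on zero and weight $1$ on every other string, so the message is $\varepsilon$-LDP.

The indicator $B_i$ of $w_i=h_i(j)$ has mean $p=e^\varepsilon/(e^\varepsilon+m-1)$ if $v_i=j$. Otherwise it has mean $1/m$, because $h_i(v_i)\oplus h_i(j)$ is uniform. Thus $\tilde y_j=\sum_i(B_i-1/m)/\Delta$ is unbiased, where
\[
\Delta:=p-\frac1m=\frac{m-1}{m}\cdot\frac{e^\varepsilon-1}{e^\varepsilon+m-1}\ge\frac{1-e^{-\varepsilon}}6 .
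\]
Since $\Var[B_i]\le\max\{1-p,1/m\}\le2e^{-\varepsilon/2}$, we get
\[
\sigma^2:=\Var[\tilde y_j]\le\frac{72ke^{-\varepsilon/2}}{(1-e^{-\varepsilon})^2}\le\frac{72ke^{\varepsilon/2}}{(e^{\varepsilon/2}-1)^2}.
\]
The centered summands of $\tilde y_j$ are independent and bounded by $1/\Delta$. For $\varepsilon\le1$, Hoeffding's inequality gives error $O(\sqrt{k\log(1/\beta)}/\varepsilon)$. For $\varepsilon>1$, Bernstein's inequality gives error $O(\sigma\sqrt{\log(1/\beta)}+\Delta^{-1}\log(1/\beta))$, where $\Delta^{-1}=O(1)$ and $\sigma=O(\sqrt k\,e^{-\varepsilon/4})$. Both are within the stated bound.
\end{proof}

\subsection{The Sketch-based Protocol}\label{sec:sketch}

When running time matters, the original protocol is preferable. Its analysis can also be shortened, using a moment inequality for medians due to Larsen, Pagh, and T\v{e}tek~\cite{larsen}, which we reprove below.

\paragraph{Algorithm of Huang et al.}
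Let $R$ be the odd integer nearest to $L$, so that $L-1\le R\le2L$. Party $i$ sends $R$ independent rows of $s_i=\lceil ksn_i/N\rceil$ counters, which is $O(ksL)$ counters over all parties. A row uses a pairwise independent $h:[u]\to[s_i]$ and a truly random $g:[u]\to\{\pm1\}$. Its $t$-th counter holds $\sum_{l:h(l)=t}g(l)x_{i,l}$ plus $\Geom(e^{\varepsilon/(2R)})$ noise. Replacing an item moves the noiseless counters by at most $2R$ in $\ell_1$ norm, which gives $\varepsilon$-MDP. A row estimates $x_{i,j}$ by $g(j)$ times counter $h(j)$, and $\tilde y_j$ is the sum over the parties of their median row estimates.

\paragraph{Accuracy.}
The error $X_r$ of row $r$ has the form $g(j)\big(\eta+\sum_{l\ne j:\,h(l)=h(j)}g(l)x_{i,l}\big)$. It is symmetric, and
\[
\E|X_r|\le\frac{n_i}{s_i}+\E|\eta|\le\mu:=\frac N{ks}+\frac2{e^{\varepsilon/(4L)}-1}.
\]
The median error $W_i$ of party $i$ is then symmetric too, so $\tilde y_j$ is unbiased. At least $p=(R+1)/2\ge L/2$ rows satisfy $|X_r|\ge|W_i|$, and hence
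\[
\E|W_i|^p\le\sum_{S\subseteq[R],\,|S|=p}\ \prod_{r\in S}\E|X_r|\le2^R\mu^p\le(4\mu)^p.
\]
Write $\|Y\|_\rho=(\E|Y|^\rho)^{1/\rho}$ and take $\rho=\min\{p,\max\{2,\log\frac1\beta\}\}$. Khintchine's inequality \cite{haagerup}, followed by Minkowski's, states that $\|\sum_iW_i\|_\rho^2\le\rho\sum_i\|W_i\|_\rho^2$ for independent symmetric $W_i$ and $\rho\ge2$. If $k\ge2$, then $R\ge3$ and so $\rho\ge2$; if $k=1$, the inequality is trivial. Thus $\|\tilde y_j-y_j\|_\rho\le4\mu\sqrt{\rho k}$. By Markov's inequality, the error exceeds $4e^2\mu\sqrt{\rho k}$ with probability at most $e^{-2\rho}\le\beta$. This is \eqref{eq:goal}.

\end{document}
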